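\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,left=35mm,right=35mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\xbf}{\mathbf{x}}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Displacement convexity for particle MFGs]{An elementary proof of displacement convexity for particle approximations of one-dimensional Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the displacement convexity theorem of Di Francesco, Duisembay, Gomes, and Ribeiro for the particle approximation of the one-dimensional planning problem.
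First, by comparing a trajectory with its chords, we show that each agent's path bends away from the nearer of its two neighbors.
Then, the theorem follows from one supporting-line inequality.
The proof does not use the Euler--Lagrange equations, smoothness of the Lagrangian or of the minimizer, or the absence of collisions, and it treats the torus and the real line together.
\end{abstract}

\maketitle

\section{Introduction}

Mean-field games (MFGs), introduced in \cite{LL} and \cite{HMC}, describe large populations in which each agent optimizes against the distribution of the others.
In the planning problem, this distribution is prescribed at the times $0$ and $T$.
In one dimension and with a local coupling, $g$, the value function, $u$, and the density, $m$, solve
\begin{equation}\label{eq:mfg}
\begin{cases}
-u_t+H(u_x)+V(x,t)=g(m),\\
m_t-(mH'(u_x))_x=0
\end{cases}
\end{equation}
in $\Omega\times[0,T]$, where $\Omega=\R$ or $\Omega=\T=\R/\Z$.
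Here, we revisit the main theorem of \cite{DDGR}, where Di Francesco, Duisembay, Gomes, and Ribeiro approximate \eqref{eq:mfg} by $N$ ordered agents of mass $\delta=1/N$.

We recall their model, taking $N\ge2$ because the theorem is trivial for a single agent.
If $\Omega=\R$, we set $x_0=-\infty$ and $x_{N+1}=+\infty$.
If $\Omega=\T$, we lift the positions to $\R$ and set $x_0=x_N-1$ and $x_{N+1}=x_1+1$.
The state space, the gaps, and the discrete densities are
\[
\mathcal K^N=\{\xbf\in\R^N: x_0\le x_1\le\dots\le x_{N+1}\},\qquad
d_i=x_i-x_{i-1},\qquad R_i=\frac{\delta}{d_i}\in[0,+\infty].
\]
The indices of the finite gaps form the set $\I$; that is, $\I=\{1,\dots,N\}$ on $\T$ and $\I=\{2,\dots,N\}$ on $\R$.
Let $L(v)=\sup_p[-pv-H(p)]$. We make two assumptions.
\begin{itemize}
\item[(A1)] $g\in C^1([0,+\infty))$ is non-decreasing.
\item[(A2)] $L:\R\to\R$ is strictly convex and bounded below.
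\end{itemize}
The potential energy, $G$, is determined up to a constant by
\begin{equation}\label{eq:G}
G'(r)=\frac1{r^2}\int_0^r sg'(s)\,ds.
\end{equation}
By (A1), $G$ is non-decreasing and has a finite limit at $0$. We define $G(0)$ and $G(+\infty)$ as limits.

\begin{prob}\label{prob}
Given $V\in C^1(\Omega\times[0,T])$ and $\xbf^0,\xbf^T\in\mathcal K^N$, minimize
\[
\J(\xbf)=\frac1N\sum_{i=1}^N\int_0^T\big[L(\dot x_i(t))+G(R_i(t))-V(x_i(t),t)\big]\,dt
\]
over the absolutely continuous paths $\xbf:[0,T]\to\mathcal K^N$ that join $\xbf^0$ to $\xbf^T$.
\end{prob}

A solution is understood to have finite cost.
This is automatic if the agents are distinct at the times $0$ and $T$, because the straight path then has finite cost.

Displacement convexity goes back to McCann \cite{McCann}.
Gomes and Seneci \cite{GS} proved that $t\mapsto\int_\T U(m)\,dx$ is convex for convex $U$ along smooth solutions of \eqref{eq:mfg} with $V=0$.
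Potentials were treated in \cite{BFG} and non-separable Hamiltonians in \cite{MM}.
These three works compute a second derivative in time.
Related estimates were obtained in \cite{LS} by time discretization and flow interchange.
The particle counterpart is the following result, \cite[Theorem 1.5 and Remark 5.1]{DDGR}.

\begin{thm}\label{thm}
Assume (A1)--(A2), and let $\xbf$ solve Problem \ref{prob} with $V_x=0$.
Let $U:[0,+\infty)\to\R$ be convex, with $U(0)=0$ if $\Omega=\R$. Then,
\[
E(t)=\sum_{i\in\I}U(R_i(t))\,\big(x_i(t)-x_{i-1}(t)\big)
\]
is convex on $[0,T]$.
\end{thm}

On $\R$, the condition $U(0)=0$, also imposed in \cite{DDGR}, makes the term $i=1$ vanish; otherwise, that term would be infinite at all times.
The original statement concerns $C^1$ solutions with positive gaps.
We allow any solution. If $d_i=0$, the corresponding term of $E$ is read as $\lim_{d\downarrow0}dU(\delta/d)\in(-\infty,+\infty]$.
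Both (A1) and (A2) follow from the hypotheses of \cite{DDGR}.
The proof there also uses the strict convexity of $L$ and the monotonicity of $r^2G'(r)$, which is equivalent to that of $g$.
We do not need the further hypotheses that $G$ is convex and $L$ is uniformly convex.

The only earlier proof of Theorem \ref{thm} that we know is the one in \cite[Section 5]{DDGR}.
It differentiates $E$ twice, eliminates the accelerations through the Euler--Lagrange system
\begin{equation}\label{eq:EL}
L''(\dot x_i)\ddot x_i=N\big(G'(R_{i+1})R_{i+1}^2-G'(R_i)R_i^2\big),
\end{equation}
and regroups the result into non-negative products.
This requires $U$, $L$, and $\xbf$ to be twice differentiable, with $L''>0$.
Hence, admissible data such as $L(v)=v^2+|v|$ call for an additional argument.
It also requires knowing in advance that minimizers have no collisions, which is asserted at the start of that proof.

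Our proof removes the computation together with these prerequisites.
In Section \ref{sec:opt}, we use a single competitor to show that a trajectory is locally convex or concave according to which adjacent gap is larger.
In Section \ref{sec:dc}, we bound the second differences of $E$ from below by a combination of those of the trajectories, and the coefficients have the matching signs.
The absence of collisions becomes a consequence, which we record in Section \ref{sec:est}.

From \cite{DDGR}, we keep the gap variables and the summation by parts.
Writing the energy as a convex function of the gap is McCann's device \cite{McCann}.
Straightening a path by Jensen's inequality and the criterion in Lemma \ref{lem:schwarz} are classical.
For the outermost agents on $\R$, Lemma \ref{lem:chord} parallels the convexity of the free boundary proved for \eqref{eq:mfg} by PDE methods in \cite{CMP}.

\section{An optimality condition without derivatives}\label{sec:opt}

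In this section, we prove the only property of minimizers that we need.

\begin{lem}\label{lem:chord}
Let $\xbf$ be as in Theorem \ref{thm}, $1\le i\le N$, and $t_0\in(0,T)$.
If $d_i(t_0)>d_{i+1}(t_0)$, then $x_i$ is convex near $t_0$.
If $d_i(t_0)<d_{i+1}(t_0)$, then $x_i$ is concave near $t_0$.
\end{lem}

\begin{proof}
Let $W(d)=G(\delta/d)$. By \eqref{eq:G}, $W'(d)=-N\int_0^{\delta/d}sg'(s)\,ds$. Thus, by (A1), $W$ is convex and non-increasing.
The interaction cost of placing agent $i$ at a point $z$ between its neighbors,
\[
W(z-x_{i-1})+W(x_{i+1}-z),
\]
is convex in $z$ and symmetric about the midpoint $\mu=(x_{i-1}+x_{i+1})/2$.
Hence, it does not increase as $z$ moves towards $\mu$.
For the outermost agents on $\R$, we have $\mu=\pm\infty$, and the same conclusion holds because $W$ is non-increasing.

Suppose that $d_i(t_0)>d_{i+1}(t_0)$; that is, $\mu(t_0)<x_i(t_0)$.
Choose a constant $c$ and an interval around $t_0$ on which $\mu<c<x_i$.
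If $x_i$ is not convex there, it rises above one of its chords, $\ell$.
Thus, there is a subinterval $[a,b]$ such that $x_i=\ell$ at $a$ and $b$, and $x_i>\ell$ in between.
Because $\ell$ is affine and exceeds $c$ at $a$ and $b$,
\[
\mu<c<\ell\le x_i\qquad\text{on }[a,b].
\]
Therefore, replacing $x_i$ by $\ell$ on $[a,b]$ moves agent $i$ towards $\mu$ without crossing it.
This preserves the order of the agents and does not increase the interaction cost.
The term with $V$ is unchanged.
Finally, $x_i$ is not affine on $[a,b]$, so (A2) and Jensen's inequality give
\[
\int_a^bL(\dot\ell)\,dt<\int_a^bL(\dot x_i)\,dt.
\]
This contradicts the minimality of $\xbf$.
The second case is the same, with the inequalities between $\mu$, $c$, $\ell$, and $x_i$ reversed.
\end{proof}

\section{Displacement convexity}\label{sec:dc}

Here, we prove Theorem \ref{thm}. We write
\[
\Delta_hf(t)=f(t+h)+f(t-h)-2f(t)
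\]
and use a classical criterion of Schwarz type (see, for example, \cite{Zygmund}), whose proof we recall.

\begin{lem}\label{lem:schwarz}
Let $f\in C([0,T])$. Suppose that, for each $t\in(0,T)$, there is $h_t>0$ such that $\Delta_hf(t)\ge0$ for $0<h<h_t$. Then, $f$ is convex.
\end{lem}

\begin{proof}
Otherwise, after subtracting an affine function, $f$ vanishes at the ends of some interval and has a positive maximum on it.
At the last point, $t$, where this maximum is attained, $\Delta_hf(t)<0$ for all small $h>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We have $E=\sum_{i\in\I}\Phi(d_i)$, where $\Phi(d)=dU(\delta/d)$.
On $(0,+\infty)$, $U$ is the supremum of its supporting lines, $r\mapsto\alpha r+\beta$.
Hence, $\Phi$ is the supremum of the functions $d\mapsto\alpha\delta+\beta d$ and is convex.
Let $\Phi'$ be its right derivative, which is non-decreasing.
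If $\Omega=\R$, then $\beta\le U(0)=0$, so $\Phi'\le0$. In this case, we set $\Phi'(+\infty)=0$, which keeps $\Phi'$ non-decreasing.

Suppose first that the gaps are positive on $[0,T]$, so that $E$ is continuous.
Fix $t\in(0,T)$ and let $p_i=\Phi'(d_i(t))$.
Note that $p_{N+1}=p_1$, and both vanish if $\Omega=\R$.
Adding the inequalities
\[
\Phi(d_i(t\pm h))-\Phi(d_i(t))\ge p_i\,\big(d_i(t\pm h)-d_i(t)\big),\qquad i\in\I,
\]
we get
\begin{equation}\label{eq:key}
\Delta_hE(t)\ge\sum_{i\in\I}p_i\,\Delta_hd_i(t)=\sum_{i=1}^N(p_i-p_{i+1})\,\Delta_hx_i(t).
\end{equation}
If $p_i>p_{i+1}$, then $d_i(t)>d_{i+1}(t)$, and $x_i$ is convex near $t$ by Lemma \ref{lem:chord}.
Likewise, if $p_i<p_{i+1}$, then $x_i$ is concave near $t$.
Thus, every term of the last sum is non-negative for small $h$, and $E$ is convex by Lemma \ref{lem:schwarz}.

If some gap vanishes, we replace $\Phi$ on $[0,\varepsilon]$ by its supporting line of slope $\Phi'(\varepsilon)$ at $\varepsilon$.
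The resulting convex function, $\Phi_\varepsilon$, is continuous on $[0,+\infty)$ and has a finite right derivative everywhere, which is non-positive if $\Omega=\R$.
Hence, the preceding paragraph applies unchanged to $\sum_{i\in\I}\Phi_\varepsilon(d_i)$.
As $\varepsilon\downarrow0$, $\Phi_\varepsilon\to\Phi$ pointwise on $[0,+\infty)$. Therefore, $E$ is a pointwise limit of convex functions and is convex.
\end{proof}

\begin{rem}
In the smooth setting, where \eqref{eq:EL} is available, Lemma \ref{lem:chord} can be read from the sign of its right-hand side.
That sign is all that \eqref{eq:key} requires; the values of the accelerations play no role.
\end{rem}

\section{Uniform estimates}\label{sec:est}

Because we did not exclude collisions beforehand, Theorem \ref{thm} can be used to rule them out.

\begin{pro}
Let $\xbf$ be as in Theorem \ref{thm}, and suppose that $R_i(0),R_i(T)\le M<+\infty$ for all $i\in\I$.
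Then, $R_i(t)\le M$ for all $i\in\I$ and $t\in[0,T]$. In particular, the agents never collide.
\end{pro}

\begin{proof}
Take $U(r)=\max\{r-M,0\}$.
Then, $E=\sum_{i\in\I}\max\{\delta-Md_i,0\}$ is convex and non-negative, and it vanishes at $0$ and $T$.
Hence, $E\equiv0$; that is, $d_i\ge\delta/M$.
\end{proof}

\section{Conclusion}

The displacement convexity of the particle system follows from the chord comparison in Lemma \ref{lem:chord} and the inequality \eqref{eq:key}.
The comparison moves only one agent.
Thus, the same proof applies to Nash equilibria of finite cost in which each agent optimizes over the absolutely continuous paths between its neighbors, even if the agents have different Lagrangians satisfying (A2).

\end{document}
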